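# A Converse to Compressed Learning: Text Embeddings That Match Bag-of-Words Leak the Words of I.I.D. Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shows that certain linear text embeddings classify as well as Bag-of-Words (BoW) vectors on every task. We prove a converse for all encoders, including nonlinear and randomized ones. Suppose embeddings have mean square norm at most 1, and linear probes of norm $B$ reproduce every unit-norm classifier on binary BoW features up to a sufficiently small constant $\varepsilon$. Suppose the $T$ words of a document are drawn independently from a known distribution that puts mass $\mu$ on rare words. Then a polynomial-time algorithm, trained on random document–embedding pairs, turns the embedding into a list of $O(T)$ words. In expectation the rare words on this list fill nearly a $\mu^2/B^2$ fraction of the document. For $\mu=1$ this fraction is optimal. The constants are of tower type, but depend on neither the vocabulary size, the length nor the dimension.

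We also determine how large probes must be before computational hardness can hide a document. When all words are rare, every such encoder with small $\varepsilon$ and $B\le \exp(c/\sqrt\varepsilon)$ lets an attacker confine a constant fraction of the words to a set of polynomially small probability. Under the partite planted clique conjecture, a public encoder with $B=\exp(O(1/\sqrt\varepsilon))$ prevents this for uniformly random text.

## 1 Introduction

A text embedding is computed once and then reused, usually by training a linear classifier on top of it. Arora et al. (2018) gave a rigorous account of why this can work. Their embeddings are linear measurements of Bag-of-$n$-Grams vectors and satisfy the restricted isometry property (RIP). This property has two consequences. Classifiers on the embedding match those on the original features for all tasks at once, and the features can be recovered by convex programming.

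Those authors suspected a link between classification and recovery that survives without RIP. The question now has practical weight, since neural embeddings can often be inverted (Song & Raghunathan, 2020; Morris et al., 2023). Could a better encoder keep the classification guarantee and be hard to invert? Compressed sensing does not say, because a general encoder has no sensing matrix. Counting bits does not say either, because a one-way function can preserve all of its input.

We show that the classification guarantee alone implies efficient recovery for documents with independent words. The encoder need not be linear, continuous, deterministic or known. Our results are as follows.

1. **Learning implies recovery.** Let probes of norm $B$ match all BoW classifiers to within a small enough constant. Then one convex decoding procedure returns $O(T)$ words whose rare members cover nearly a $\mu^2/B^2$ fraction of the document, where $\mu$ is the mass of rare words (Theorem 4.1). When $\mu=1$, deleting words at random attains this bound, so no encoder protects a larger fraction against such lists. When also $B=1$, almost every word is found. The theorem extends to ordered $n$-grams (Corollary 4.1).

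2. **Hiding requires exponentially large probes.** Suppose all words are rare and $\varepsilon\log^2(B/\varepsilon)$ is below an absolute constant. Then an attacker finds a set of probability $V^{-\Omega(1)}$ containing a constant fraction of the words, where $V$ is the vocabulary size (Theorem 5.1).

3. **Exponentially large probes suffice.** Assume the partite planted clique conjecture, and take uniformly random text with $V=\Theta(T^3)$. Then an encoder of dimension $O(T\log V)$ with $B=\exp(O(1/\sqrt\varepsilon))$ lets no efficient attacker beat a random list by more than a constant factor, up to $o(1)$ (Theorem 5.2).

The difficulty is that $\varepsilon$ is a constant while one word moves the BoW vector by only $T^{-1/2}$. The hypothesis therefore promises no probe that detects an individual word.

## 2 Related Work

Calderbank et al. (2009) proved that RIP measurements preserve large-margin classification. Arora et al. (2018) extended this to Lipschitz losses and to embeddings computed by an LSTM. We start from the conclusion of their theorem and derive a list version of sparse recovery (Candès & Tao, 2005). Garg et al. (2026) determine how many features a linear embedding can expose to linear probes. They require each feature to be readable, which is stronger than our hypothesis.

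Nonlinear compressed sensing usually assumes a known map that is close to its linearization (Blumensath, 2013), or a specified observation model built on a sensing matrix (Plan & Vershynin, 2016; Chen & Maleki, 2026). Like Plan and Vershynin, we run a linear decoder and treat the nonlinearity as noise. Here that noise is chosen by the designer of the encoder, and the linear part need not satisfy RIP.

Evidence that embeddings leak text is mostly experimental. It covers commercial models (Elaasar & Lopes, 2026), embeddings protected by noise (Wang et al., 2026) and simple linear decoders (Kesiraju et al., 2026). The closest general impossibility result that we know is that of Carlini et al. (2021). They prove that encodings useful for learning admit *distinguishing* attacks, and note that this does not rule out security against *recovery*. We address recovery, for BoW tasks and independent words.

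Our proofs borrow the Efron–Stein decomposition (O'Donnell, 2014), Maurey's sampling argument (Pisier, 1981) and the two-scale pigeonhole argument behind strong regularity (Alon et al., 2000). Lemma A.2 follows Rudelson & Vershynin (2007) and Tropp (2009). One-way functions from hidden cliques go back to Juels & Peinado (2000).

## 3 Universal Document Embeddings

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. For a random vector $X$ we put $\|X\|=(\mathbb E|X|^2)^{1/2}$. Logarithms are natural unless marked otherwise.

### 3.1 Matching Bag-of-Words

A document is a sequence $x\in[V]^T$. Its normalized binary BoW vector $\bar x\in\mathbb R^V$ has entry $T^{-1/2}$ at each word that occurs and 0 elsewhere. An *encoder* is a possibly randomized map $x\mapsto z\in\mathbb R^d$ with $\mathbb E[|z|^2\mid x]\le1$.

**Definition 3.1.** For $B\ge1$, an encoder is *$(\varepsilon,B)$-universal* if for every unit $\lambda\in\mathbb R^V$ there is a probe $\theta\in\mathbb R^d$ with $|\theta|\le B$ and
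$$|\theta\cdot\mathbb E[z\mid x]-\lambda\cdot\bar x|\le\varepsilon\qquad\text{for all }x.$$

One encoder must serve all tasks, but the probe may depend on $\lambda$ in any way. The next proposition, proved in Appendix A, gives two sources of universality.

**Proposition 3.1.**

(a) *Let $\varepsilon\le1$. Suppose that for every distribution on labeled documents and every unit $\lambda$, some probe of norm at most $B$ has expected logistic loss at most $\varepsilon^2/20$ above that of $\lambda$ on $\bar x$. Then the encoder is $(\varepsilon,B)$-universal.*

(b) *Suppose deterministic maps $z$ and $\Phi$ satisfy $|z(x)\cdot z(x')-\Phi(x)\cdot\Phi(x')|\le\gamma$ for all $x,x'$. Then for every $\lambda$ there is $\theta$ with $|\theta|\le|\lambda|$ and $|\theta\cdot z(x)-\lambda\cdot\Phi(x)|\le|\lambda|\sqrt\gamma$ for all $x$.*

Part (a) says that a compressed learning guarantee for all tasks gives universality. By part (b), every encoder that preserves BoW inner products within $\gamma$ is $(\sqrt\gamma,1)$-universal. This includes suitably scaled RIP measurements of $\bar x$.

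### 3.2 The Recovery Problem

A *random document* has $T$ independent words with law $p$. Fix $a\in(0,1)$. A word $w$ is *rare* if $Tp_w\le V^{-a}$, and $\mu$ is the total probability of the rare words.

The attacker knows $p$, receives independent training pairs of random documents and their embeddings, and sees the embedding $z$ of a fresh random document $x$. It outputs a list $\mathcal L\subset[V]$, whose *recall* is
$$\frac1T\,\mathbb E\,\#\{i:\ x_i\text{ is rare and }x_i\in\mathcal L\}.$$
A list of $O(T)$ words chosen without seeing $z$ has recall $O(V^{-a})$.

## 4 Compressed Learners as Sensing Devices

**Theorem 4.1.** *For all $B\ge1$ and $a,\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C$ with the following property. Let $V,T\ge C$, let $p$ be any word distribution, and let the encoder be $(\varepsilon_0,B)$-universal. Then an attacker using $O(V^3)$ training pairs and $\mathrm{poly}(V,d)$ time outputs at most $CT$ words with recall at least*
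$$\mu^2/B^2-\eta .$$

The proof bounds $C$ and $1/\varepsilon_0$ by a tower of exponentials of height polynomial in $B/\eta$, for fixed $a$.

For $\mu=1$ the recall is optimal. Keep each distinct word with probability $B^{-2}$, and output $B$ times the surviving part of $\bar x$. This encoder is $(0,B)$-universal. When the word $x_i$ is deleted, $z$ is determined by the other positions and the deletion coins. So every list of size $O(T)$ has recall at most $B^{-2}+O(V^{-a})$.

In the proof we may assume $\mu\ge\sqrt\eta$, which gives $T\le V$ for large $V$. We discard words of probability zero. The symbol $o(1)$ refers to $V,T\to\infty$ with all constants fixed, uniformly in $p$, $d$ and the encoder.

We also replace $x$ by a uniformly random reordering of itself. This preserves the hypotheses and the recall, and makes the law of $z$ given $x$ independent of word order.

### 4.1 Word Vectors for an Arbitrary Encoder

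A *field* is a function $F:[V]^T\to\mathbb R^d$, with inner product $\langle F,F'\rangle=\mathbb E\,F(x)\cdot F'(x)$. A family of word vectors $(f_w)$ defines
$$f(x)=T^{-1/2}\sum_i f_{x_i},\qquad f_h=T^{-1/2}\sum_i h_if_{x_i},\qquad \Sigma(f)=T\sum_wp_wf_wf_w^\top ,$$
where $h\in\mathbb R^T$ is a vector of weights. The field $f$ is *additive* if $\sum_wp_wf_w=0$, in which case $\|f\|^2=\sum_wp_w|f_w|^2$. Let $F^{\rm add}$ be the orthogonal projection of $F$ onto the additive fields.

Put $Z(x)=\mathbb E[z\mid x]$. The field $Z^{\rm add}$ has word vectors $v^*_w=\sqrt T(\mathbb E[z\mid x_1=w]-\mathbb Ez)$. Let $N(x)$ be the vector of word counts. The attacker computes $\hat v_w$ by averaging
$$z\,\frac{N_w(x)-Tp_w}{\sqrt T\,p_w}$$
over $V^2$ training pairs. This estimate is unbiased and additive. Since $\operatorname{Var}N_w\le Tp_w$, the expectation of $\|\hat v-v^*\|^2$ is at most $1/V$. We condition on the event $\|\hat v-v^*\|\le V^{-1/4}$, which has probability $1-o(1)$.

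Fix a constant $\gamma\le\mu/4$. Remove rare words in decreasing order of $|\hat v_w|$ until mass at least $\gamma$ has been removed, and call the remaining rare words $G$. Set $v_w=\hat v_w$ on $G$. Give every word outside $G$ the $p$-average of $\hat v$ outside $G$. Then $v$ is additive and
$$p(G)\ge\mu-2\gamma,\qquad \|v\|^2\le2,\qquad |v_w|\le R:=\sqrt{2/\gamma}.$$
Note that $v(x)$ is the mean of $\hat v$ after the words of $x$ outside $G$ are resampled outside $G$.

Let $N_G$ be the restriction of $N$ to $G$, so that $\mathbb E|N_G(x)|^2\le T(1+V^{-a})$. Define the overlap $\operatorname{ov}(x,x')=N_G(x)\cdot N_G(x')/T$. With suprema taken over all couplings of two random documents, put
$$\operatorname{cor}(F)=\sup|\mathbb E\,F(x')\cdot v(x)|,\qquad \operatorname{err}(F)=\sup|\mathbb E\,F(x')\cdot v(x)-\mathbb E\operatorname{ov}(x,x')| .$$

**Lemma 4.1.** *Let $\psi(e)=8e\lceil\log_2(2B/e)\rceil^2$ for $0<e\le1$, and let $\|F\|\le B$.*

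(a) *If $\operatorname{cor}(F)\le e$, then $\operatorname{cor}(F^{\rm add})\le\psi(e)$. If $\operatorname{err}(F)\le e$, then $\operatorname{err}(F^{\rm add})\le\psi(e)+o(1)$.*

(b) *An $(\varepsilon,B)$-universal encoder with $0<\varepsilon\le1/2$ has a field $\Theta$ with $\|\Theta\|^2\le B^2p(G)$ and $\operatorname{err}(\Theta)\le\psi(2\varepsilon)+o(1)$.*

*Proof.* We prove (a) with $v$ replaced by any field $Y$ such that $\|F\|\|Y\|\le2B$. Fix a coupling. Obtain $x'_\rho$ by randomly reordering $x'$, keeping each word with probability $\rho$, and resampling the others from $p$. By the Efron–Stein decomposition, $\mathbb E\,F(x'_\rho)\cdot Y(x)$ is a polynomial in $\rho$ whose coefficients are at most $2B$ in absolute value. Its linear coefficient is $\mathbb E\,F^{\rm add}(x')\cdot Y(x)$.

In the first case this polynomial is bounded by $e$ on $[0,1]$. Its truncation at degree $k=\lceil\log_2(2B/e)\rceil$ is therefore bounded by $2e$ on $[0,1/2]$. Markov's inequality for polynomials bounds the derivative at 0 by $8k^2e$. In the second case, first subtract $\mathbb E\operatorname{ov}(x,x'_\rho)$, which is affine in $\rho$ with slope $\mathbb E\operatorname{ov}(x,x')+o(1)$.

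For (b), let $\lambda$ be the restriction of $\bar x'$ to $G$. Let $\Theta(x')$ be $|\lambda|$ times the probe for $\lambda/|\lambda|$, or zero if $\lambda=0$. Then $\|\Theta\|^2\le B^2p(G)$. Since $\mathbb E\sum_{w\in G}N_w(N_w-1)\le TV^{-a}$, Cauchy–Schwarz gives $\mathbb E|\lambda\cdot\bar x-\operatorname{ov}(x,x')|=o(1)$. Hence, under every coupling,
$$|\mathbb E\,\Theta(x')\cdot Z(x)-\mathbb E\operatorname{ov}(x,x')|\le2\varepsilon. \tag{1}$$
Apply (a) with $F=Z$ and $Y=\Theta$ to replace $Z$ by $v^*$. Passing to $\hat v$ costs $o(1)$. Passing to $v$ costs nothing, because resampling outside $G$ gives another coupling with the same overlap. □

### 4.2 The Decoder

The attacker shuffles the target embedding into a batch $z_1,\dots,z_m$ of $m=V^3$ embeddings, the others being fresh training examples. For a constant $K\ge1$ it solves the convex program
$$\min_{c^1,\dots,c^m\in\mathbb R^V}\ \sum_j\Big|z_j-T^{-1/2}\sum_wc^j_wv_w\Big|^2\quad\text{s.t.}\quad |c^j|_1\le KT,\quad \sum_j|c^j_w|\le KmT(p_w+V^{-2}). \tag{2}$$
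The last constraint keeps the decoder from using any word much more often than the source does. Let $c$ be the solution for the target, $q=T^{-1/2}\sum_wc_wv_w$ the fit, and $r=z-q$ the residual.

**Lemma 4.2.** *We have $\|q\|,\|r\|\le1$, $\ \mathbb E|c_w|\le KT(p_w+V^{-2})$ and $\operatorname{cor}(\mathbb E[r\mid x])\le1/K$.*

*Proof.* The batch is exchangeable, so expectations for the target equal expected batch averages. This gives the bound on $c_w$. By optimality, all feasible fits $q'_j$ satisfy
$$\sum_jr_j\cdot q'_j\le\sum_jr_j\cdot q_j\le\tfrac14\sum_j|z_j|^2 . \tag{3}$$
Taking $q'_j=0$ gives $\|q\|^2+\|r\|^2\le1$.

Given a coupling, generate $x'_j$ from the $j$th document, independently for each $j$. By Chernoff's bound, the coefficients $\pm\frac K2N(x'_j)$ are feasible except with probability $Ve^{-V/3}$. The exceptional event contributes $o(1)$, since $|v(x')|\le R\sqrt T$. So (3) gives $|\mathbb E\,r\cdot v(x')|\le1/(2K)+o(1)$. □

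The decoder could still fit $z$ using wrong words. To rule this out we find a component of $z$ that cannot be predicted without identifying words. An *observation* is any random variable $y$ jointly distributed with a random document $x$. Call it *$\tau$-blind* if
$$\|\mathbb E[N_G(x)\mid y]\|^2\le\tau T .$$

**Lemma 4.3.** *Fix $\eta'>0$ and a positive function $\delta(K)$. There are $\varepsilon_0>0$ and a finite set $\mathcal K$, depending only on these and on $B,R$, with the following property. For every $(\varepsilon_0,B)$-universal encoder there are $K\in\mathcal K$, a set of words $H$, and vectors $\sigma_w$ of norm at most 1 that vanish outside $G$, such that with $\delta=\delta(K)$:*

- (P1) $\Sigma(\sigma)\preceq\delta I$.
- (P2) *$p(H)\le\delta$, and $|\sigma_u\cdot v_w|\le\delta$ whenever $w\notin H$ and $u\ne w$.*
- (P3) *$\|\mathbb E[\sigma(x)\mid y]\|\le\delta$ for every $\tau$-blind $y$, where $\tau>0$ is a constant.*
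- (P4) *$\mathbb E\,\sigma(x)\cdot q\ge p(G)/B-\eta'$, where $q$ comes from (2) with this $K$.*

**Lemma 4.4.** *For all $K\ge1$ and $\eta'>0$ there is $\delta(K)>0$, depending also on $R,a,\eta'$, such that (P1)–(P3) imply*
$$|\mathbb E\,\sigma_h\cdot q|\le R\zeta+\eta'+o(1)\qquad\text{for } h_i=\mathbf 1[|c_{x_i}|<\zeta]\text{ and every }\zeta>0 .$$

Thus the fit correlates with $\sigma(x)$, but hardly at all with the terms of $\sigma(x)$ that the decoder missed. The vectors $\sigma_w$ appear only in the analysis. The two lemmas are proved in Appendices B and C.

### 4.3 Proof of Main Result

*Proof of Theorem 4.1.* Put $\eta'=\eta/10$, $\gamma=\eta'/2$ and $\zeta=\eta'/R$. Take $\delta(K)$ from Lemma 4.4, reduced so that $20\sqrt{\delta(K)}\le\eta'$, and then take $\mathcal K$ and $\varepsilon_0$ from Lemma 4.3. The attacker solves (2) for every $K\in\mathcal K$ and outputs each word with $|c_w|\ge\zeta$ in some solution. The list has at most $T\sum_{K\in\mathcal K}K/\zeta$ entries.

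For the $K$ given by Lemma 4.3, property (P4) and Lemma 4.4 yield
$$\|\sigma_{1-h}\|\ \ge\ \mathbb E\,\sigma_{1-h}\cdot q\ \ge\ \mu/B-4\eta'-o(1).$$
Every nonzero term of $\sigma_{1-h}$ comes from a position holding a rare word on the list. By (P1) and Lemma A.2, $\|\sigma_{1-h}\|^2$ is at most the recall plus $\eta'$. The recall is therefore at least $\mu^2/B^2-9\eta'-o(1)$. □

**Corollary 4.1.** *Fix $n$, let $n$ divide $T$, and let all words be rare. Suppose Definition 3.1 holds with $\bar x$ replaced by $T^{-1/2}$ times the indicator vector of the ordered $n$-grams of $x$. If $\varepsilon$ is small and $V,T$ are large in terms of $B,a,\eta,n$, then a $\mathrm{poly}(V^n,d)$-time attacker lists $O(T)$ $n$-grams. In expectation they include a fraction $1/(nB^2)-\eta$ of the $T/n$ consecutive blocks of $x$.*

*Proof.* Treat blocks as words over the vocabulary $[V]^n$. All of them are rare. Universality was used only to obtain (1). Let $\Theta(x')$ be the scaled probe for $n/\sqrt T$ times the indicator of the blocks of $x'$ in $G$. This vector has mean square norm at most $np(G)$, so $B$ and $\varepsilon$ are multiplied by $\sqrt n$.

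The only new error comes from $n$-grams of $x$ that straddle two blocks. Let $k$ be the largest multiplicity of a word in $x$. At most $nk^2$ ordered pairs of blocks spell a given $n$-gram across their boundary. Under a random reordering of blocks, each pair is adjacent with probability $n/T$. So these matches contribute at most $n^2\mathbb Ek^2/T$ to (1). This is $o(1)$, because $\mathbb P(k\ge j)\le TV^{-a(j-1)}$. □

## 5 Hiding Text with Large Probes

Theorem 4.1 takes $\varepsilon$ very small relative to $B$. A weaker form of recovery persists over a far wider range.

**Theorem 5.1.** *Let all words be rare, and fix $\varepsilon\in(0,1/2]$ and $B\ge1$ with $\varepsilon\lceil\log_2(B/\varepsilon)\rceil^2\le1/80$. There is $\alpha=\alpha(B,a)>0$ such that, for large $V,T$ and every $(\varepsilon,B)$-universal encoder, a $\mathrm{poly}(V,d)$-time attacker outputs a list with $p(\mathcal L)\le V^{-\alpha}$ and recall $\Omega(B^{-4})$.*

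The matching construction rests on the following case of the $k$-partite planted clique conjecture (Brennan & Bresler, 2020).

**Assumption 5.1.** *Consider a uniformly random graph on $k$ parts of equal size $\Theta(k^2)$. No polynomial-time algorithm distinguishes it, with advantage bounded away from zero, from the same graph with a clique planted on one uniformly random vertex from each part.*

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there are $B=\exp(O(1/\sqrt\varepsilon))$ and $C$ with the following property. For large $T$ and a suitable $V=\Theta_\varepsilon(T^3)$, one can efficiently sample a deterministic, polynomial-time encoder with $d\le CT\log V$ that is $(\varepsilon,B)$-universal with probability $1-o(1)$.*

*Let $p$ be uniform and let Assumption 5.1 hold. Then every polynomial-time attacker that knows the encoder and lists at most $\beta V$ words has recall at most $C\beta+o(1)$, averaged over the choice of encoder.*

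In this setting the probe norm needed for hiding is therefore $\exp(\Theta(1/\sqrt\varepsilon))$ as $\varepsilon\to0$. Both directions come from Markov's inequality for polynomials. Lemma 4.1 uses it to force an additive component. The construction uses its extremal Chebyshev polynomials to approximate linear functions by terms of degree two and higher. The proofs are in Appendices D and E.

## 6 Conclusion

For documents with independent words, an embedding that matches all BoW classifiers accurately enough with bounded probes admits efficient list recovery, whatever its architecture. Three questions remain. The tower-type constants in Theorem 4.1 may be an artifact of the proof. Deterministic encoders may allow recall above $1/B^2$, since our extremal example is randomized. Finally, our arguments use independence throughout, and we do not know which dependent sources admit a similar theorem.

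## A Background

*Proof of Proposition 3.1.* (a) Draw labels from the logistic model with score $\lambda\cdot\bar x\in[-1,1]$. By Jensen's inequality, replacing $z$ by $\mathbb E[z\mid x]$ does not increase a probe's loss. The excess loss is convex in $\theta$ and linear in the distribution of $x$. By the minimax theorem, one probe has excess loss at most $\varepsilon^2/20$ at every $x$. The logistic loss has second derivative above $1/10$ on $[-2,2]$, so the score of this probe is within $\varepsilon$ of $\lambda\cdot\bar x$.

(b) By the minimax theorem, the least uniform error is
$$\max_{|\nu|_1\le1}\Big(\lambda\cdot\sum_x\nu_x\Phi(x)-|\lambda|\,\Big|\sum_x\nu_xz(x)\Big|\Big).$$
The squared norms of the two sums differ by at most $\gamma$, so this is at most $|\lambda|\sqrt\gamma$. □

**Lemma A.1.** (a) *If $H$ is a random set of words with $p(H)\le1/\Gamma<1$, the expected fraction of positions with $x_i\in H$ is at most $(I(x;H)/T+\log2)/\log\Gamma$.*

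(b) *If $I(x;y)\le bT\log V$, then $y$ is $(2b/a+o(1))$-blind.*

*Proof.* (a) Let $X$ count these positions. If $H$ were independent of $x$ we would have $\mathbb E\,\Gamma^X\le2^T$. Now apply the Donsker–Varadhan inequality.

(b) Let $m=\mathbb E[N(x)\mid y]$ and $H=\{w:m_w>V^{a/2}Tp_w\}$, so that $p(H)\le V^{-a/2}$. The words in $G\setminus H$ contribute at most $V^{-a/2}T$ to $\sum_{w\in G}m_w^2$. By Jensen's inequality, those in $G\cap H$ contribute at most $\mathbb EX+TV^{-a}$ in expectation. Apply (a). □

**Lemma A.2.** *Let $|f_w|\le R$ and $\Sigma(f)\preceq\delta I$, with $\delta\le1\le R$. For all random weights $h\in[0,1]^T$, which may depend on $x$,*
$$\|f_h\|^2\le\frac{R^2}T\,\mathbb E|h|_1+20R\sqrt\delta .$$
*If $R=1$, there is also a set of positions $J(x)$, omitting at most $40\sqrt\delta\,T$ positions in expectation, such that the matrix $(f_{x_i})_{i\in J}$ has operator norm at most $\sqrt2$.*

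*Proof.* Let $g$ be the $\ell_\infty\to\ell_1$ norm of the Gram matrix of $(f_{x_i})$ with its diagonal set to zero. For the first claim it suffices to show $\mathbb Eg\le20R\sqrt\delta\,T$. Decoupling by a random bipartition of the positions gives
$$\mathbb Eg\le4\,\mathbb E\sup_{u\in U}\sum_i|f_{x_i}\cdot u|,\qquad U=\Big\{\sum_j\pm f_{x'_j}\Big\},$$
where $x'$ is an independent document. For any fixed bounded set $U$, symmetrization and contraction give
$$\mathbb E\sup_{u\in U}\sum_i|f_{x_i}\cdot u|\le\sqrt{\delta T}\,\sup_{u\in U}|u|+2\,\mathbb E\sup_{u\in U}\,u\cdot\sum_i\epsilon_if_{x_i},$$
with independent signs $\epsilon_i$. Applied to the unit ball, this shows that our set has $\mathbb E\sup_U|u|\le3R\sqrt T$. For our set the last expectation is $\sum_j\mathbb E|f_{x'_j}\cdot\sum_i\epsilon_if_{x_i}|\le R\sqrt\delta\,T$. The bound on $\mathbb Eg$ follows.

Grothendieck factorization (Tropp, 2009, Theorem 5.3) writes a symmetric matrix of $\ell_\infty\to\ell_1$ norm $g$ as $DMD$, where $D$ is diagonal, $\operatorname{tr}D^2=1$ and $\|M\|_{\rm op}\le2g$. Delete the at most $2g$ positions with $D_{ii}^2>1/(2g)$. The off-diagonal part of the remaining Gram matrix has operator norm at most 1. □

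**Lemma A.3.** *Let $f$ be additive with $\|f\|\le B'$, and let $\Pi$ project onto the eigenvectors of $\Sigma(f)$ with eigenvalue at most $\delta$. There is a function $y$ of $x$, of entropy $O_{B',\delta}(T)$, with $\|(I-\Pi)f-y\|\le B'\sqrt\delta$.*

*Proof.* At most $B'^2T/\delta$ eigenvalues exceed $\delta$. Round the corresponding coordinates of $f(x)$ toward zero to integer multiples of $\delta/\sqrt T$. The squared error is at most $B'^2\delta$. The integers have total second moment at most $B'^2T/\delta^2$, and an integer variable $k$ has entropy $O(1+\mathbb Ek^2)$. □

## B Proof of Lemma 4.3

Implied constants in this appendix depend only on $B$ and $R$.

**Step 1: a variational inequality.** Let $D(e)$ be the minimum of $\|s\|^2$ over additive fields with $\operatorname{err}(s)\le e$. This function is nonincreasing. By Lemma 4.1, for any constant $e_*>0$ we can choose $\varepsilon_0$ so that $D(e_*)\le B^2p(G)$. We fix $e_*$ in Step 2.

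Choose $K_1\ge4$ such that $e+\psi(e)\le\sqrt e$ for all $e\le1/K_1$. Let $s$ attain $D(e)$, where $e_*\le e\le e'\le1/K_1$. We claim that
$$\|F\|\le B,\ \ \operatorname{cor}(F)\le e'\quad\Longrightarrow\quad\langle s,F\rangle^2\le B^2\big(D(e)-D(\sqrt{e'})\big). \tag{4}$$
Put $t=\langle s,F\rangle/B^2\in[-1,1]$. By Lemma 4.1, the field $s-tF^{\rm add}$ has error at most $\sqrt{e'}$. Its squared norm is at most $D(e)-\langle s,F\rangle^2/B^2$, which proves (4).

**Step 2: choosing two scales.** For each $K$, let $\beta=\beta(K)\le1/K$ be sufficiently small in terms of $\delta(K),\eta',B,R$. Put $\ell=\lceil B^4/\beta^4\rceil$ and $e_t=\beta^{4^t}$ for $0\le t\le\ell$. Define $K_{i+1}=e_\ell^{-2}$, using the parameters of $K_i$. Set
$$M=\lceil(8RB^2/\eta')^2\rceil,\qquad\mathcal K=\{K_1,\dots,K_M\},\qquad e_*=K_{M+1}^{-1/2}.$$

Some $i\le M$ has $D(K_{i+1}^{-1/2})-D(K_i^{-1/2})\le B^2/M$. Take $K=K_i$. For this $K$, some $t\in\{1,\dots,\ell\}$ has $D(e_t)-D(e_{t-1})\le B^2/\ell$. Let $s$ attain $D(e_t)$. Applying (4) with $e'=1/K$ gives
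$$|\langle s,F\rangle|\le\eta'/(8R)\qquad\text{if }\|F\|\le B\text{ and }\operatorname{cor}(F)\le1/K. \tag{5}$$

Put $\tau=e_*^2/8$ and let $y$ be $4\tau$-blind. Draw $x''$ from the conditional law of $x$ given $y$, and set $F(x)=\mathbb E[s(x'')\mid x]$. Then $\langle s,F\rangle=\|\mathbb E[s\mid y]\|^2$. Given any coupling of $x$ with a random document $x'$, generate $y$ and $x''$ from $x$ alone. Cauchy–Schwarz gives $\mathbb E\operatorname{ov}(x',x'')\le\sqrt{8\tau}\le e_t$, so $\operatorname{cor}(F)\le2e_t$. As $\sqrt{2e_t}\le e_{t-1}$, inequality (4) yields
$$\|\mathbb E[s\mid y]\|\le\beta\qquad\text{for every }4\tau\text{-blind }y. \tag{6}$$

**Step 3: removing large eigenvalues.** Apply Lemma A.3 to $s$ at level $\beta^2$, and put $\tilde s=\Pi s$. The resulting observation is $o(1)$-blind by Lemma A.1. By (6), $\|s-\tilde s\|\le\beta+B\beta$. Hence $\Sigma(\tilde s)\preceq\beta^2I$ and $\operatorname{err}(\tilde s)=O(\beta)$. Since $\Pi$ is a contraction, (6) also holds for $\tilde s$.

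**Step 4: pairs of words.** Put $\Delta(u,w)=\tilde s_u\cdot v_w-\mathbf 1[u=w\in G]$. Let $\nu$ be a nonnegative measure on pairs of words with marginals $\nu_1,\nu_2\le p/2$. Adding $(p-\nu_1)\otimes(p-\nu_2)/(1-|\nu|_1)$ completes it to a coupling of $p$ with itself. Use this coupling independently at every position.

Both fields are additive and $|\sum_u\nu_1(u)\tilde s_u|\le\beta/\sqrt T$, so the added measure contributes $O(\beta)$ to $\mathbb E\,\tilde s(x')\cdot v(x)$. The expected overlap is $\nu(u=w\in G)+o(1)$. Thus $\int\Delta\,d\nu=O(\beta)$. Restricting $\nu$ to each sign of $\Delta$ gives $\int|\Delta|\,d\nu=O(\beta)$.

Now take $\nu$ of maximal mass among those supported on $\{|\Delta|>\sqrt\beta\}$. Its mass is $O(\sqrt\beta)$. Let $H$ be the set of words $w$ at which some marginal equals $p_w/2$. Then $p(H)=O(\sqrt\beta)$, and maximality gives $|\Delta(u,w)|\le\sqrt\beta$ for all $u,w\notin H$.

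For $u\in G'=G\setminus H$ we have $\tilde s_u\cdot v_u\ge1-\sqrt\beta$, so $|\tilde s_u|\ge1/(2R)$. Define $\sigma_u=\tilde s_u/|\tilde s_u|$ on $G'$ and $\sigma_u=0$ elsewhere. Properties (P1) and (P2) follow for small $\beta$.

**Step 5: the remaining properties.** Put $\kappa_u=1/(4R|\tilde s_u|)\le1/2$ on $G'$ and $\kappa_u=0$ elsewhere. Form $x^\kappa$ by keeping $x_i$ with probability $\kappa_{x_i}$, and otherwise drawing a word from the law proportional to $(1-\kappa)p$. Then $x^\kappa$ is a random document. The mean of $\tilde s$ under the replacement law has norm at most $\beta/\sqrt T$. Therefore
$$\big|\sigma(x)-4R\,\mathbb E[\tilde s(x^\kappa)\mid x]\big|\le4R\beta . \tag{7}$$

Entrywise, $\mathbb E[N_G(x^\kappa)\mid y]\le\mathbb E[N_G(x)\mid y]+2Tp\mathbf 1_G$. So an observation that is $\tau$-blind for $x$ is $4\tau$-blind for $x^\kappa$. Now (6) and (7) give (P3).

By Lemma 4.2 and composition of couplings, the field $F(x^\kappa)=\mathbb E[r\mid x^\kappa]$ has $\operatorname{cor}(F)\le1/K$. By (5) and (7), $|\mathbb E\,\sigma(x)\cdot r|\le\eta'/2+O(\beta)$. Also $|\mathbb E\sigma(x)|=O(\beta)$, so
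$$\mathbb E\,\sigma(x)\cdot z=\sum_up_u\,\sigma_u\cdot v_u+O(\beta)\ \ge\ (1-\sqrt\beta)\sum_{u\in G'}\frac{p_u}{|\tilde s_u|}-O(\beta).$$
By Hölder's inequality the last sum is at least $p(G')^{3/2}/\|\tilde s\|\ge p(G)/B-O(\sqrt\beta)$. Since $q=z-r$, property (P4) follows. □

## C Proof of Lemma 4.4

We first extend (P3) to selected parts of a document.

**Lemma C.1.** *Assume (P1) and (P3) with $\delta<1$. Let $y$ be an observation and $W$ a random set of positions such that $\mathbb E[\#\{i\in W:x_i=u\}\mid y]\le V^{-a/2}$ for all $u\in G$. Then for large $V$ we have $\|\mathbb E[\sigma_{\mathbf 1_W}\mid y]\|\le\delta'$, where $\delta'$ depends only on $\delta$ and tends to zero with it.*

*Proof.* Form $x'$ from $x$ by resampling the words outside $W$ from their conditional law given $(W,x_W)$. Then $x'$ is a random document. Let $m_u$ be the expected number of resampled copies of $u$ given $(W,x_W)$. Put $H_\Gamma=\{u:m_u>\Gamma Tp_u\}$, so that $p(H_\Gamma)\le1/\Gamma$.

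Let $X$ count the positions $i\notin W$ with $x_i\in H_\Gamma$. For each fixed value of $W$, the set $H_\Gamma$ is a function of $x_W$, and so is independent of the other words. Summing over the $2^T$ values gives $\mathbb E\,\Gamma^X\le4^T$. Hence $\mathbb EX\le T\log4/\log\Gamma$.

With $\Gamma=V^{a/2}$, the argument of Lemma A.1(b) gives $\mathbb E\sum_{u\in G}m_u^2=o(T)$. Together with the hypothesis, this makes $y$ an $o(1)$-blind observation of $x'$. By (P3),
$$\Big\|\mathbb E\Big[\sigma_{\mathbf 1_W}+T^{-1/2}\sum_um_u\sigma_u\ \Big|\ y\Big]\Big\|\le\delta .$$
To bound the second summand, take $\Gamma=\delta^{-1/2}$. By (P1), its part outside $H_\Gamma$ has squared norm at most $\delta\sum_{u\notin H_\Gamma}m_u^2/(T^2p_u)\le\sqrt\delta$. By Jensen's inequality and Lemma A.2, its part inside $H_\Gamma$ has mean square at most $\log4/\log\Gamma+20\sqrt\delta$. □

*Proof of Lemma 4.4.* Set $h_i=0$ outside the set $J$ of Lemma A.2. This changes $\mathbb E\,\sigma_h\cdot q$ by $O(\delta^{1/4})$.

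**Sampling the fit.** Given $(x,c)$, draw independent symbols $\omega_1,\omega_2,\dots$. Each equals $(w,\operatorname{sign}c_w)$ with probability $|c_w|/(KT)$ and is blank otherwise. Put $q_j=\pm K\sqrt T\,v_w$ if $\omega_j=(w,\pm)$, and $q_j=0$ if it is blank. Then $\mathbb E[q_j\mid x,c]=q$.

Let $y_j=(\omega_1,\dots,\omega_j)$ and $\rho_j(u)=\mathbb P(x_1=u\mid y_j)/p_u$. By symmetry, all positions have the same posterior. Let $\varphi_j(u)$ be $\log\rho_j(u)/\Lambda$ clipped to $[0,1]$, where $\Lambda=\frac a2\log V$. This measures how far the samples go toward identifying $u$.

Independence of the words gives
$$I(x_1;y_j)\le I(x;y_j)/T\le j\log(2V+1)/T. \tag{8}$$
Fix a small $\vartheta>0$ and put $\ell=\lceil\vartheta T\rceil$. By the chain rule, some $j\in(\ell/2,\ell]$ has $I(x_1;\omega_j\mid y_{j-1})\le3\log V/T$. We have $\mathbb E\,\sigma_h\cdot q=\mathbb E\,\sigma_h\cdot q_j$, and we split this using
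$$h_i=h_i\big(1-\varphi_j(x_i)\big)+h_i\varphi_{j-1}(x_i)+h_i\Delta_i,\qquad\Delta_i=\varphi_j(x_i)-\varphi_{j-1}(x_i).$$

**First term.** The function $\varphi_j$ is symmetric in the samples, so we may replace $q_j$ by the average $\bar q$ of $q_1,\dots,q_j$. This average is determined by $y_j$, and $\|\bar q\|^2\le1+2K^2R^2/\vartheta$. Include $i$ in $W$ with probability $h_i(1-\varphi_j(x_i))$. A word $u\in G$ with $\varphi_j(u)<1$ has posterior expected count at most $V^{-a/2}$, so Lemma C.1 applies. The term is at most $\delta'\sqrt{1+2K^2R^2/\vartheta}$ in absolute value.

**Second term.** Given $(x,c)$, the sample $\omega_j$ is independent of $y_{j-1}$, so we may replace $q_j$ by $q$. The operator norm bound on $J$ then bounds the term by $\sqrt{2\,\mathbb E\varphi_{j-1}(x_1)}$. Since $\mathbb E(\log\rho_{j-1}(x_1))_+\le I(x_1;y_{j-1})+1$, inequality (8) makes this $O(\sqrt{\vartheta/a})+o(1)$.

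**Third term.** This is $K\,\mathbb E\sum_ih_i\Delta_i\,\sigma_{x_i}\cdot(\pm v_w)$, where $\omega_j=(w,\pm)$ and blank samples contribute zero. Put $L_i=\log(\rho_j(x_i)/\rho_{j-1}(x_i))$. Then $\mathbb EL_i\le3\log V/T$ and $\mathbb Ee^{-L_i}\le1$. From $e^{-t}-1+t\ge\frac13\min(t^2,|t|)$ we get
$$\sum_i\mathbb E\min(L_i^2,|L_i|)\le9\log V .$$
Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the coordinates with $|L_i|\le1$. Since $|\Delta_i|\le\min(1,|L_i|/\Lambda)$,
$$\mathbb E|\Delta'|^2=o(1),\qquad\mathbb E|\Delta''|^2\le\mathbb E|\Delta''|_1\le18/a .$$
Also $\sum_{i\in J}(\sigma_{x_i}\cdot v_w)^2\le2R^2$ for every $w$. So $\Delta'$ contributes $o(1)$. For $\Delta''$ there are three cases.

- The event $w\in H$ has probability at most $\delta+1/V$ by Lemma 4.2. By Cauchy–Schwarz it contributes at most $6KR\sqrt{(\delta+1/V)/a}$.
- When $w\notin H$, the positions with $x_i\ne w$ contribute at most $18K\delta/a$, by (P2).
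- When $w\notin H$, the positions with $x_i=w$ contribute at most $KR\,\mathbb E\sum_ih_i|c_{x_i}|/(KT)\le R\zeta$.

Choose $\vartheta$ small, and then $\delta$ small. The contributions other than $R\zeta$ then total at most $\eta'+o(1)$. □

## D Proof of Theorem 5.1

Use Section 4.1 with $\gamma=1/200$, so that $R=20$ and $p(G)\ge0.99$. Lemma 4.1 gives $\operatorname{err}(\Theta)\le1/5+o(1)$. Say that $y$ has *budget* $b$ if $I(x;y)\le bT\log V$. Budgets add for observations that are conditionally independent given $x$. Let $\xi$ be a small absolute constant times $B^{-4}$. Implied constants below are absolute.

**Step 1: the additive part is hard to compress.** Let $y$ have budget $b_0=a/1000$, and draw $x''$ from the law of $x$ given $y$. Lemma A.1 gives $\mathbb E\operatorname{ov}(x,x'')\le0.003$, while $\mathbb E\operatorname{ov}(x,x)\ge0.99$. Hence $\mathbb E\,\Theta(x)\cdot(v(x)-\mathbb E[v\mid y])\ge1/2$, and so $\|v-\mathbb E[v\mid y]\|\ge1/(2B)$.

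Let $f=\Pi v$, with $\Pi$ from Lemma A.3 at level $\xi^4$. The discarded part is described to within $2\xi^2$ by an observation of budget $o(1)$. Therefore
$$\|f-\mathbb E[f\mid y]\|\ge1/(3B)\qquad\text{for every }y\text{ of budget }b_0/2. \tag{9}$$

**Step 2: the attack.** Put $K=1/\xi$ and fix $\alpha'\in(0,a)$. Let $q=T^{-1/2}\sum_wc_wf_w$ be closest to $z$ subject to $|c|_1\le KT$ and $|c_w|\le V^{\alpha'}Tp_w$. Put $r=z-q$. As in Lemma 4.2, $|q|,|r|\le|z|$. List words in decreasing order of $|f_w\cdot r|$ until their mass reaches $KV^{-\alpha'}$. Then $p(\mathcal L)\le V^{-\alpha'/2}$.

The coefficients $\operatorname{sign}(f_w\cdot r)KTp_w/p(\mathcal L)$ on $\mathcal L$ are feasible. As in (3), every unlisted word therefore has $\sqrt T\,|f_w\cdot r|\le|z|^2/(4K)$. For a random document $x'$ with any joint law with $(x,z)$, let $\operatorname{hit}(x')$ be the expected fraction of its positions that are listed. Lemma A.2 gives
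$$|\mathbb E\,f(x')\cdot r|\le20\sqrt{\operatorname{hit}(x')}+O(\xi). \tag{10}$$

Sample this fit as in Appendix C. The average $\bar q$ of $O(\xi^{-4}T)$ samples has $\|\bar q-q\|\le\xi$. The bound on $|c_w|$ shows that each sample has mutual information at most $\alpha'\log V+\log3$ with $c$. So $\bar q$ has budget $O(\xi^{-4}\alpha')$.

**Step 3: choosing the budget.** Let $\phi(b)\le2$ be the infimum of $\|f-\mathbb E[f\mid y]\|^2$ over observations of budget $b$. Let $\Gamma$ be a large constant times $\xi^{-4}$. One of the values $b=\Gamma^{-2t}b_0/2$ with $1\le t\le\lceil2/\xi^2\rceil$ satisfies $\phi(b)-\phi(\Gamma^2b)\le\xi^2$. Take this $b$ and put $\alpha'=\Gamma b$.

Choose $y$ within $\xi^2$ of the infimum $\phi(b)$, generated from $x$ independently of the attack. Put $g=\mathbb E[f\mid y]$ and $\Delta=f(x)-g$. Every random vector $g'$ of budget $\Gamma^2b$ satisfies
$$\|f-g'\|^2\ge\|\Delta\|^2-2\xi^2 . \tag{11}$$
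Taking $g'=g+t\bar q$ and optimizing over $t\in\mathbb R$ gives $\mathbb E\,\Delta\cdot q=O(\xi)$.

Let $P$ be the orthogonal projection of random vectors onto the additive fields whose word vectors are constant outside $G$. Then $Pf=f$ and $\|Pz-v\|=o(1)$. We claim that $Pg$ can be approximated within the budget.

Randomly reorder $x$, and resample its words outside $G$ from $p$ conditioned outside $G$. Then keep each word with probability $\xi$ and resample the rest from $p$. Generate an observation of this new document by the rule for $y$, and let $g^\circ$ be the resulting value of $g$. Since $\mathbb Eg=0$, the Efron–Stein decomposition gives $\|\mathbb E[g^\circ\mid x]/\xi-Pg\|=O(\xi)$. The average of $\lceil\xi^{-4}\rceil$ conditionally independent copies of $g^\circ/\xi$ is therefore within $O(\xi)$ of $Pg$. It has budget $\lceil\xi^{-4}\rceil b$.

By (11), $\|P\Delta\|^2=\|f-Pg\|^2\ge\|\Delta\|^2-O(\xi)$, so $\|\Delta-P\Delta\|=O(\sqrt\xi)$. The vector $\Delta$ lies in the range of $\Pi$, so $\mathbb E\,\Delta\cdot v=\mathbb E\,\Delta\cdot f=\|\Delta\|^2$. With (9) we obtain
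$$\mathbb E\,\Delta\cdot r=\mathbb E\,\Delta\cdot z-\mathbb E\,\Delta\cdot q\ \ge\ \frac1{9B^2}-O(\sqrt\xi).$$

**Step 4: recall.** Draw $x''$ from the law of $x$ given $y$. Then $\mathbb E\,\Delta\cdot r=\mathbb E\,f(x)\cdot r-\mathbb E\,f(x'')\cdot r$. Data processing gives $I(x'';\mathcal L)\le bT\log V$, so Lemma A.1 gives $\operatorname{hit}(x'')\le2/\Gamma+o(1)$. Applying (10) to both documents shows that $\operatorname{hit}(x)=\Omega(B^{-4})$.

The attacker outputs the union of its lists over the constantly many possible values of $\alpha'$. This union has mass at most $V^{-\alpha}$ for some $\alpha(B,a)>0$. □

## E Proof of Theorem 5.2

**Construction.** Put $n=\lceil2/\sqrt\varepsilon\rceil$ and $B=2\sqrt n\,6^n+1$. Let $\gamma$ be sufficiently small in terms of $\varepsilon$. Split the vocabulary into $M=\lceil2T/\gamma\rceil$ buckets of $3T^2$ words each.

A position is *isolated* if no other position uses its bucket. Call $x$ *regular* if at least $(1-\gamma)T$ positions are isolated. By the bounded differences inequality, a uniformly random document is regular with probability $1-o(1)$. Let $S(x)$ be the set of buckets of the isolated positions, and let $\tilde x$ be the part of $\bar x$ in those buckets.

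Choose an independent uniform sign $\chi(u,w)$ for each unordered pair of words in different buckets. For distinct $i,i'\in S(x)$, let $b_{ii'}(x)$ be the sign of the two words of $x$ in these buckets. All other entries of $b(x)$ are zero. For regular $x$, define
$$\Psi(x)=\frac1{\sqrt{n-1}}\bigoplus_{j=2}^nT^{-j/2}\big(b_{i_1i_2}b_{i_2i_3}\cdots b_{i_{j-1}i_j}\big)_{i_1,\dots,i_j\in[M]},\qquad\Phi(x)=\frac1{\sqrt{n-1}}\bigoplus_{j=2}^n\tilde x^{\otimes j}.$$
For irregular $x$, both maps output $\bar x$ in separate coordinates.

The encoder applies a Johnson–Lindenstrauss map with $d=O(T\log V/\gamma^2)$ to $\Psi(x)$ and projects the result onto the unit ball. With probability $1-o(1)$, this changes all inner products by $O(\gamma)$.

**Universality.** Fix regular $x,x'$. Let $A\subset S(x)\cap S(x')$ be the set of buckets where they hold the same word. On $S(x)\cap S(x')$, the entrywise product $Q=b(x)\circ b(x')$ has off-diagonal entries equal to 1 inside $A\times A$. Its other entries above the diagonal are independent signs. A net argument and Hoeffding's inequality give
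$$\|Q-\mathbf 1_A\mathbf 1_A^\top\|_{\rm op}\le\gamma T$$
except with probability $\exp(-\Omega(\gamma^2T^2))$. A union bound covers all $V^{2T}$ pairs. Hence $T^{-j}\mathbf 1^\top Q^{j-1}\mathbf 1$ is within $j\gamma$ of $(|A|/T)^j=(\tilde x\cdot\tilde x')^j$. All inner products of the encoder are therefore within $O(n\gamma)$ of those of $\Phi$.

Let $C_n$ be the Chebyshev polynomial of degree $n$. The polynomial $(1-C_n(1-2t))/(2n^2)$ takes values in $[0,n^{-2}]$ on $[0,1]$. It has the form $t-\sum_{j=2}^na_jt^j$ with $\sum_j|a_j|\le6^n$. Split a unit vector $\lambda$ into its positive and negative parts $\lambda_\pm$, and use the probe
$$\sqrt{n-1}\,\bigoplus_{j=2}^na_j(\lambda_+^{\otimes j}-\lambda_-^{\otimes j}),$$
together with $\lambda$ in the separate coordinates. This probe has norm at most $B$, and on $\Phi(x)$ it computes $\lambda\cdot\bar x$ to within $n^{-2}+\sqrt\gamma$. Proposition 3.1(b) transfers it to the encoder with an additional error $O(B\sqrt{n\gamma})$. The total is at most $\varepsilon$.

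**Hardness.** We may assume that $x$ is regular and give the attacker $(\chi,S,b)$, from which it can compute $z$. Given this view, the word at a nonisolated position is uniform outside the buckets of $S$. It is listed with probability at most $2\beta$.

It remains to treat the word $w^*$ of $x$ in a uniformly random bucket $i_0\in S$. Join words $u,w$ in distinct buckets $i,i'\in S$ when $\chi(u,w)=b_{ii'}$. The signs $b$ are uniform, and independently of them this graph is a partite planted clique instance whose clique consists of the isolated words. Conversely, any such graph and fresh uniform signs determine a view for the attacker.

Take an input graph with $T-1$ parts of size $T^2$. Sample $S$, $i_0$ and $w^*$, and retain $|S|-1$ of the parts. In each bucket of $S\setminus\{i_0\}$, choose a uniformly random neighborhood for $w^*$ of size $1+\operatorname{Bin}(3T^2-1,\frac12)$. With probability $1-o(1)$ all these sizes exceed $T^2$. Map each retained part into one neighborhood by a random injection, and copy the edges between parts. Choose all remaining edges by fair coins. Run the attacker, truncating its list at $\beta V$ words, and accept if $w^*$ is listed.

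If the input contains a planted clique, this reproduces the real experiment up to $o(1)$ in total variation.

Otherwise, compare each neighborhood size with $\operatorname{Bin}(3T^2,\frac12)$. The $\chi^2$-divergence is $1/(3T^2)$ per bucket, and $O(1/T)$ in total. So up to $o(1)$ in total variation, the graph is uniform and independent of $(i_0,w^*)$. The acceptance probability is then at most
$$\frac{\beta V}{3T^2|S|}+o(1)\le\frac{2M}T\,\beta+o(1).$$
By Assumption 5.1 the same bound holds in the planted case. Since $M/T=O_\varepsilon(1)$, the recall is at most $C\beta+o(1)$. □
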